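# Local quadratic convergence of a shifted barrier interior point method for nonlinear optimization with possibly inconsistent constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yabe and Yamashita proved that the Newton interior point method for the shifted barrier KKT conditions converges quadratically to a regular KKT point. We give a method, built on the same conditions and the same Jacobian matrix, that needs neither a constraint qualification nor feasibility. The points of least constraint violation need not be isolated, and the objective function selects the limit among them. An iteration uses one evaluation of second derivatives, one factorization and three solves. After a finite start-up phase, the iterate and the barrier parameter converge q-quadratically as a pair.

The result is local. We assume that the limit locally minimizes the squared residual of the equalities and the violated inequalities, that a strictly complementary multiplier exists, and that a second order condition holds at one distinguished multiplier. Second derivatives, and third derivatives of the violated constraints, must be Lipschitz continuous. The hypotheses of Yabe and Yamashita imply these assumptions.

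*AMS Mathematics Subject Classification.* 90C30, 90C51, 49M15.

*Key words and phrases.* Primal-dual interior point method, shifted barrier KKT conditions, least constraint violation, quadratic convergence.

## §1. Introduction

Let $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $h:\mathbf R^n\to\mathbf R^l$ be twice continuously differentiable. Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad h(x)\ge 0, \tag{1.1}$$

whose constraints may be inconsistent. Let $A(x)$ and $B(x)$ be the Jacobian matrices of $g$ and $h$. With multipliers $y,z$ and slack variables $s$, put

$$w=(x,y,z,s),\qquad L(w)=f(x)-y^Tg(x)-z^Th(x).$$

The shifted barrier KKT conditions are

$$r_2(w;\mu,\sigma,\rho)\equiv\begin{pmatrix}\nabla_xL(w)\\ g(x)+\sigma y\\ h(x)-s+\rho z\\ SZe-\mu e\end{pmatrix}=0,\qquad s>0,\quad z>0, \tag{1.2}$$

where $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. They describe the stationary points of the quadratic barrier penalty function [11, 12]. The KKT residual of (1.1) is $r_0(w)=r_2(w;0,0,0)$.

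Yabe and Yamashita [20, Theorem 1] applied Newton's method to (1.2) with $\mu,\sigma,\rho=O(\|r_0(w)\|^2)$. They obtained local q-quadratic convergence to a KKT point $w^*$ under four hypotheses:

- **(A1)** the second derivatives are Lipschitz continuous at $x^*$;
- **(A2)** the gradients of the equality and active inequality constraints are linearly independent;
- **(A3)** strict complementarity holds;
- **(A4)** the second order sufficient condition holds.

Their motive for the shifts $\sigma y$ and $\rho z$ was that these keep the Jacobian matrix nonsingular under rank deficiency, although their theorem excludes that case.

The shifts have a further effect: (1.2) can be solvable when (1.1) has no feasible point. Define

$$\theta(x)=\tfrac12\|g(x)\|^2+\tfrac12\sum_{i=1}^l\min\{h_i(x),0\}^2 .$$

The natural target is then a local solution of the least violation problem

$$\text{minimize } f(x)\quad\text{over the minimizers of }\theta. \tag{1.3}$$

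By this we mean a local minimizer $x^*$ of $\theta$ that minimizes $f$ among the nearby points with $\theta(x)\le\theta(x^*)$. For a feasible point this is the usual notion of a local solution of (1.1).

Fast convergence without (A2) has been studied extensively. For interior point methods we refer to Vicente and Wright [16] and Yamashita and Yabe [21]. For the stabilized SQP method of Wright [17], Fernández and Solodov [10] showed that second order sufficiency is enough; see [19] for recent work on its primal rate. All these results concern a neighborhood of a KKT point of (1.1).

Fast convergence for infeasible problems was obtained by Byrd, Curtis and Nocedal [3] and Burke, Curtis and Wang [2] for SQP methods. Armand and Tran [1] and Dai, Liu and Sun [6] obtained it for interior point methods. These analyses rest on second order sufficient conditions for minimizing an infeasibility measure. The limit is then an isolated minimizer of that measure, and $f$ has no part in determining it. Isolation is restrictive: it typically fails when the conflicting constraints involve only some of the variables.

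Problem (1.3) itself was treated with augmented Lagrangian methods by Chiche and Gilbert [5] for convex quadratic programs, and by Dai and Zhang [8] for convex programs. These methods solve an optimization subproblem in each iteration. Dai and Zhang [7] also replaced the inner problem of (1.3) by its optimality conditions. Newton's method for such a reformulation involves third derivatives of the constraints.

We prove local quadratic convergence to solutions of (1.3) under assumptions (B1)–(B4) of Section 3. These are weaker than (A1)–(A4). They require no feasibility, no rank condition, no convexity, and no isolation of the minimizers of $\theta$. The method uses only first and second derivatives, factorizes the Jacobian matrix of (1.2) once per iteration, and is not told whether the problem is feasible. We know of no earlier quadratic rate for (1.3) in this generality. The price, compared with [20], is a start-up phase and three solves per factorization instead of one.

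Several ingredients are borrowed. Extrapolation along a penalty or barrier trajectory, with the old parameter kept in the matrix, goes back to [11, 13, 9, 14]. The closed form for $s$ and $z$ is the smoothing function of Chen and Harker [4], which is used in a related way in [15]. Our rescaling is a Lyapunov–Schmidt reduction, and a limit problem for the barrier multipliers of degenerate programs appears in Wright and Orban [18].

Section 2 states the algorithm, and Section 3 contains the assumptions and the basic estimates. The convergence theorem is proved in Section 4. Section 5 specializes it to feasible problems and to isolated infeasible points, and Section 6 closes with some remarks. All norms are $l_2$ norms.

## §2. Algorithm of the shifted barrier interior point method

We use a single parameter $t>0$ and write $r(w;t)=r_2(w;t,t,t)$. The Jacobian matrix with respect to $w$ is

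$$J(w;t)=\begin{pmatrix}\nabla_x^2L(w)&-A(x)^T&-B(x)^T&0\\ A(x)&tI&0&0\\ B(x)&0&tI&-I\\ 0&0&S&Z\end{pmatrix}.$$

Let $p(a,t)=\frac12(\sqrt{a^2+4t^2}-a)$, the positive root of $p^2+ap=t^2$. For any $x$ define the interior point $w(x,t)=(x,y,z,s)$ by

$$y=-g(x)/t,\qquad z_i=p(h_i(x),t)/t,\qquad s_i=t/z_i .$$

The last three blocks of $r(w(x,t);t)$ vanish. In particular,

$$h_i(x)/t=1/z_i-z_i. \tag{2.1}$$

**Algorithm SIP**

**(0)** Given $x$ and $t_0>0$, put
$$\alpha=\Big(1+\sum_c\big(\|\nabla c(x)\|^2+|c(x)|\,\|\nabla^2c(x)\|\big)\Big)^{-1},$$
where $c$ runs over the components of $g$ and $h$. While $\|r(w(x,t_0);t_0)\|>t_0^{7/8}$, replace $x$ by $x-\alpha t_0\nabla_xL(w(x,t_0))$. Call the final point $x_0$.

For $k=0,1,2,\dots$, do the following.

**(1)** Put $w_k=w(x_k,t_k)$ and
$$\Lambda_k=1+\|r(w_k;t_k)\|/t_k,\qquad t_{k+1}=\Lambda_k^4t_k^2 .$$
Factorize $J_k=J(w_k;t_k)$, and let $\Sigma_k=\operatorname{diag}((t_{k+1}/t_k)I,I,I,I)$.

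**(2)** Solve $J_k\Delta w=-r(w_k;t_{k+1})$ and put $\bar x_k=x_k+\Delta x$.

**(3)** Let $I_k=\{i: |h_i(\bar x_k)|\le\sqrt{t_{k+1}}\}$. Form $\bar w_k$ from $w(\bar x_k,t_{k+1})$ by replacing $(z_i,s_i)$ with $((z_k)_i,\ t_{k+1}/(z_k)_i)$ for $i\in I_k$. Solve $J_k\Delta w=-\Sigma_k\,r(\bar w_k;t_{k+1})$ and put $\hat x_k=\bar x_k+\Delta x$.

**(4)** Solve $J_k\Delta w=-\Sigma_k\,r(w(\hat x_k,t_{k+1});t_{k+1})$ and put $x_{k+1}=\hat x_k+\Delta x$.

Step (2) is the Newton equation of [20], except that the matrix keeps the old parameter. Steps (3) and (4) are correctors. The vectors $s$ and $z$ are positive by construction, so no step size rule is needed.

For the analysis we eliminate $y$, $z$ and $s$. Define

$$\Phi(x,t)=t\nabla_xL(w(x,t))=t\nabla f(x)+A(x)^Tg(x)-\sum_{i=1}^lp(h_i(x),t)\nabla h_i(x).$$

At $w=w(x,t)$ put $D_i=-\partial_ap(h_i(x),t)=tz_i/(tz_i+s_i)\in(0,1)$ and $D=\operatorname{diag}(D_i)$. Then

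$$M\equiv\partial_x\Phi(x,t)=t\nabla_x^2L(w)+A^TA+B^TDB$$

is symmetric. Block elimination reduces $J(w;t)\Delta w=-(v_1,v_2,v_3,v_4)$ to

$$M\Delta x=-\{tv_1+A^Tv_2+B^TD(v_3+Z^{-1}v_4)\}.$$

In particular, $J(w;t)$ is nonsingular if and only if $M$ is. Euler's identity $a\,\partial_ap+t\,\partial_tp=p$ and (2.1) give

$$\partial_t\Phi=\Phi/t+A^Ty+B^TD(z-Z^{-1}e).$$

Now drop the index $k$, and write $\tau=t_{k+1}$, $\beta=\tau/t$ and $x_+=x_{k+1}$. Steps (2)–(4) become

$$\bar x=x-M^{-1}\{(1-\beta)(2\Phi-t\,\partial_t\Phi)+\beta\Phi\}, \tag{2.2}$$

$$\hat x=\bar x-M^{-1}\Big\{\tau\nabla_xL(\bar w)+\sum_{i\in I_k}D_i\big(h_i(\bar x)-\beta h_i(x)\big)\nabla h_i(x)\Big\}, \tag{2.3}$$

$$x_+=\hat x-M^{-1}\Phi(\hat x,\tau). \tag{2.4}$$

Here $M$, $D_i$, and $\Phi$ without arguments are evaluated at $(x,t)$.

## §3. Basic properties

Fix a point $x^*$, feasible or not. Put

$$V=\{i:h_i(x^*)<0\},\qquad I^*=\{i:h_i(x^*)=0\},\qquad a_i=\nabla h_i(x^*)\quad(i\in I^*).$$

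From now on, sums over $i$ with no stated range run over $I^*$. Define

$$\theta_*(x)=\tfrac12\|g(x)\|^2+\tfrac12\sum_{i\in V}h_i(x)^2,\qquad H=\nabla^2\theta_*(x^*).$$

Near $x^*$ we have $\theta=\theta_*+\frac12\sum_i\min\{h_i,0\}^2$. Let

$$N=\{v:\ Hv=0,\ a_i^Tv=0\ (i\in I^*)\},\qquad U=N^\perp .$$

The orthogonal projections of a vector $u$ onto these subspaces are written $u_N$ and $u_U$. Our first three assumptions are as follows.

**(B1)** The second derivatives of $f,g,h$ are Lipschitz continuous at $x^*$. Each $g_j$ with $g_j(x^*)\ne0$ and each $h_i$ with $i\in V$ is three times differentiable near $x^*$, with third derivative Lipschitz continuous at $x^*$.

**(B2)** The point $x^*$ is a local minimizer of $\theta_*$.

**(B3)** There are $\lambda\in\mathbf R^n$ and $\zeta_i>0$ $(i\in I^*)$ with $\nabla f(x^*)=H\lambda+\sum_i\zeta_ia_i$.

Assumption (B2) implies that $x^*$ is a local minimizer of $\theta$. It holds at every feasible point. It also holds at every minimizer of $\theta$ if $g$ is affine and the $h_i$ are concave. Assumption (B3) asks for a strictly complementary multiplier for minimizing $f$ subject to $\nabla\theta_*=0$ and $h_i\ge0$ $(i\in I^*)$.

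Define a symmetric trilinear form $T[u,u',u'']=u'^TT[u]u''$ by

$$T[u]=\sum_c\big\{(\nabla c^Tu)\nabla^2c+\nabla^2c\,u\,\nabla c^T+\nabla c\,u^T\nabla^2c+c\,\nabla^3c[u]\big\}.$$

Here $c$ runs over the constraint functions occurring in $\theta_*$, everything is evaluated at $x^*$, and the last term is omitted when $c(x^*)=0$. Put $d=x-x^*$. Expanding $\nabla^2\theta_*=\sum_c(\nabla c\nabla c^T+c\nabla^2c)$ and using (B1) and (B2), we get

$$\nabla^2\theta_*(x)=H+T[d]+O(\|d\|^2),\qquad \nabla\theta_*(x)=Hd+\tfrac12T[d]d+O(\|d\|^3). \tag{3.1}$$

By (B2), $H$ is positive semidefinite and $T[v,v,v]=0$ whenever $Hv=0$. Polarization gives

$$T[u,u',u'']=0\qquad(u,u',u''\in N). \tag{3.2}$$

Since $p(a,t)=-a+p(-a,t)$, near $(x^*,0)$ we have

$$\Phi(x,t)=t\nabla f(x)+\nabla\theta_*(x)-\sum_ip(h_i(x),t)\nabla h_i(x)-t^2b(x,t), \tag{3.3}$$

where

$$b(x,t)=\sum_{i\notin I^*}\frac{2\nabla h_i(x)}{|h_i(x)|+\sqrt{h_i(x)^2+4t^2}}$$

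is continuously differentiable near $(x^*,0)$.

Put $\pi(a)=p(a,1)$, so that $p(a,t)=t\pi(a/t)$. The function $\pi$ decreases from $+\infty$ to $0$, with $-1<\pi'<0$ and $|\pi''|\le1/4$. The limit of $\Phi(x^*+t\xi,t)/t$ as $t\to0$ will turn out to be

$$\Gamma(\xi)=\nabla f(x^*)+H\xi-\sum_i\pi(a_i^T\xi)a_i .$$

**Lemma 1.** *Let (B1)–(B3) hold. Then $\Gamma(\xi)=\Gamma(\xi_U)\in U$ for all $\xi$, and $\Gamma$ has a unique zero $\xi^*$ in $U$. The matrix $\Gamma'(\xi)$ vanishes on $N$, is positive definite on $U$, and is bounded and Lipschitz continuous in $\xi$. For some $c_0>0$,*

$$\|\Gamma(\xi)\|\ge c_0\min\{\|\xi_U-\xi^*\|,1\}. \tag{3.4}$$

*Proof.* Assumption (B3) gives $\nabla f(x^*)\in U$, which yields the first claim. The claims on $\Gamma'$ follow from $\Gamma'(\xi)=H-\sum_i\pi'(a_i^T\xi)a_ia_i^T$.

Let $P$ be a primitive of $-\pi$. Then $\Gamma$ is the gradient of

$$\big(\tfrac12\xi^TH\xi+\lambda^TH\xi\big)+\sum_i\big(\zeta_i\,a_i^T\xi+P(a_i^T\xi)\big).$$

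Each bracket is bounded below. The first tends to infinity with $\|H\xi\|$. The bracket with index $i$ tends to infinity with $|a_i^T\xi|$, because $\zeta_i>0$. The function is thus coercive and strictly convex on $U$, and it has a unique stationary point $\xi^*$ there.

Finally, $\Gamma'$ is uniformly positive definite on $U$ within distance one of $\xi^*$, and is positive semidefinite everywhere. Integrating along the segment from $\xi^*$ to $\xi_U$ gives (3.4). □

Put

$$z_i^*=\pi(a_i^T\xi^*)>0,\qquad D_i^*=-\pi'(a_i^T\xi^*),\qquad M_*=\Gamma'(\xi^*)=H+\sum_iD_i^*a_ia_i^T .$$

The pair $(-\xi^*,z^*)$ is a particular multiplier in the sense of (B3). The corresponding Hessian matrix is

$$W=\nabla^2f(x^*)+T[\xi^*]-\sum_iz_i^*\nabla^2h_i(x^*).$$

Our last assumption is:

**(B4)** The matrix $W$ is nonsingular on $N$, that is, $v\in N$ and $(Wv)_N=0$ imply $v=0$.

The case of main interest is the second order sufficient condition of the next lemma.

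**Lemma 2.** *If (B1)–(B3) hold and $W$ is positive definite on $N$, then (B4) holds and $x^*$ is a strict local solution of (1.3).*

*Proof.* The first claim is clear. Suppose that $x^j\to x^*$, $x^j\ne x^*$, $\theta(x^j)\le\theta(x^*)$ and $f(x^j)\le f(x^*)$. By (B2), for large $j$ the point $x^j$ is a local minimizer of $\theta_*$ with $h_i(x^j)\ge0$ for $i\in I^*$. In particular $\nabla\theta_*(x^j)=0$.

Let $v$ be a limit point of $(x^j-x^*)/\|x^j-x^*\|$. Then $Hv=0$, $a_i^Tv\ge0$ and $\nabla f(x^*)^Tv\le0$. Since $\Gamma(\xi^*)=0$ and $z_i^*>0$, it follows that $v\in N$. By (3.1),

$$f(x)+\xi^{*T}\nabla\theta_*(x)-\sum_iz_i^*h_i(x)=f(x^*)+\tfrac12d^TWd+O(\|d\|^3).$$

At $x^j$ the left side is at most $f(x^*)$. Hence $v^TWv\le0$, a contradiction. □

For the rest of this section (B1)–(B4) are in force, and the constants in $O(\cdot)$ depend only on the problem and $x^*$.

**Lemma 3.** *If $t(1+\|\xi\|)$ is sufficiently small, then*

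$$\Phi(x^*+t\xi,t)=t\,\Gamma(\xi)+O\big(t^2(1+\|\xi\|)^2\big).$$

*Proof.* Let $x=x^*+t\xi$. For $i\in I^*$ we have

$$p(h_i(x),t)=t\pi(a_i^T\xi)+O(t^2\|\xi\|^2),\qquad \pi(a_i^T\xi)=O(1+\|\xi\|),\qquad \nabla h_i(x)=a_i+O(t\|\xi\|).$$

Insert these, $\nabla f(x)=\nabla f(x^*)+O(t\|\xi\|)$ and $\nabla\theta_*(x)=tH\xi+O(t^2\|\xi\|^2)$ into (3.3). □

To a pair $(x,t)$ we attach the quantities

$$\xi=\frac{x-x^*}{t},\qquad \Lambda=1+\frac{\|\Phi(x,t)\|}{t^2},\qquad \kappa=\max\{1+\|\xi\|,\ \Lambda^{1/2}\}.$$

At $(x_k,t_k)$, the number $\Lambda$ is the $\Lambda_k$ of Step (1). Lemmas 4–6 assume

$$\kappa^8t\le\varepsilon \tag{3.5}$$

for a sufficiently small $\varepsilon\in(0,1)$. Their constants do not depend on $\kappa$, $t$ or $\varepsilon$. We use freely that $\kappa^jt\le\varepsilon$ for $0\le j\le8$.

**Lemma 4.** *Under (3.5), the following hold for $i\in I^*$ and unit vectors $v,v'\in N$.*

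*(a) Each of $\xi_U-\xi^*$, $h_i(x)/t-a_i^T\xi^*$, $z_i-z_i^*$ and $D_i-D_i^*$ is $O(\kappa^2t)$.*

*(b) $v^T\Phi=t^2v^TW\xi_N+O(t^2)$, and $\kappa=O(\Lambda)$.*

*(c) $M=M_*+O(\kappa^2t)$, $Mv=O(\kappa t)$, and $v'^TMv=t\,v'^TWv+O(\kappa^2t^2)$.*

*(d) $M$ is nonsingular, and $u=M^{-1}q$ satisfies*

$$u_U=O(\|q_U\|+\kappa\|q_N\|),\qquad u_N=O(\kappa\|q_U\|+\|q_N\|/t).$$

*Proof.* (a) Lemma 3 and $\|\Phi\|\le\kappa^2t^2$ give $\Gamma(\xi)=O(\kappa^2t)$. The first estimate follows from (3.4). The others follow from $h_i(x)/t=a_i^T\xi_U+O(\kappa^2t)$, $z_i=\pi(h_i(x)/t)$ and $D_i=-\pi'(h_i(x)/t)$.

(b) The vector $v$ is orthogonal to $\nabla f(x^*)$, to the range of $H$, and to each $a_i$. So (3.1), (3.3) and (a) give

$$\frac{v^T\Phi}{t^2}=v^T\Big(\nabla^2f(x^*)-\sum_iz_i^*\nabla^2h_i(x^*)\Big)\xi+\tfrac12T[\xi,\xi,v]+O(1+\kappa^3t).$$

By (a), $\xi_U=O(1)$. By (3.2) and (a),

$$\tfrac12T[\xi,\xi,v]=T[\xi^*,\xi_N,v]+O(1+\kappa^3t).$$

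This proves the first claim. Assumption (B4) now gives $\xi_N=O(\Lambda)$, and so $\kappa=O(\Lambda)$.

(c) Differentiating (3.3), we have

$$M=t\nabla^2f(x)+\nabla^2\theta_*(x)+\sum_i\big\{D_i\nabla h_i(x)\nabla h_i(x)^T-tz_i\nabla^2h_i(x)\big\}-t^2\partial_xb .$$

The three estimates follow from (3.1), part (a), the bound $\nabla h_i(x)^Tv=O(\kappa t)$, and

$$T[\xi,v',v]=T[\xi_U,v',v]=T[\xi^*,v',v]+O(\kappa^2t).$$

(d) Let $Mu=q$. Project this equation onto $U$ and onto $N$. Using (c), the symmetry of $M$, Lemma 1 and (B4), we obtain

$$\|u_U\|=O(\|q_U\|+\kappa t\|u_N\|),\qquad t\|u_N\|=O(\|q_N\|+\kappa t\|u_U\|).$$

Substitute each bound into the other and absorb the terms with the small factor $\kappa^2t$. This gives the stated estimates. Taking $q=0$ shows that $M$ is nonsingular. □

Part (c) explains why third derivatives need not be computed. The iterate is displaced from $x^*$ by $t\xi^*$ in the directions of $U$. At this displacement the second derivatives in $M$ contain the term $T[\xi^*]$ of $W$.

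Let $\tau=\Lambda^4t^2$ as in Step (1). By Lemma 4(b), $\Lambda\le\kappa^2$ and (3.5),

$$\kappa^4t^2=O(\tau),\qquad \tau\le\kappa^8t^2\le\varepsilon t . \tag{3.6}$$

We measure the three new points by

$$\bar\eta=\bar x-x^*-\tau\xi^*,\qquad \hat\eta=\hat x-x^*-\tau\xi^*,\qquad \eta^+=x_+-x^*-\tau\xi^* .$$

**Lemma 5.** *Under (3.5), $\bar\eta_U=O(\tau/\kappa)$ and $\bar\eta_N=O(\tau)$.*

*Proof.* By (2.2), $M\bar\eta=(1-\beta)q^1+\beta q^2$, where $0<\beta<1$ and

$$q^1=Md+t\,\partial_t\Phi-2\Phi,\qquad q^2=M(d-t\xi^*)-\Phi .$$

We compute $q^1$ from (3.3) and Euler's identity for $p$. With all functions evaluated at $x$,

$$\begin{aligned}q^1={}&t(\nabla^2f\,d-\nabla f)+(\nabla^2\theta_*\,d-2\nabla\theta_*)-t^2(\partial_xb\,d+t\,\partial_tb)\\&-\sum_i\big\{tz_i(\nabla^2h_i\,d-\nabla h_i)-D_i(\nabla h_i^Td-h_i)\nabla h_i\big\}.\end{aligned}$$

Taylor expansion gives

$$\nabla^2f\,d-\nabla f=-\nabla f(x^*)+O(\|d\|^2),\qquad \nabla^2h_i\,d-\nabla h_i=-a_i+O(\|d\|^2),$$

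and $\nabla h_i^Td-h_i=O(\|d\|^2)$. The terms in $T$ cancel in (3.1), so that

$$\nabla^2\theta_*\,d-2\nabla\theta_*=-Hd+O(\|d\|^3).$$

Since $\|d\|\le\kappa t$, we arrive at

$$q^1=-t\Big(\nabla f(x^*)+H\xi-\sum_iz_ia_i\Big)+\sum_iO(\kappa^2t^2)\,a_i+O(\kappa^3t^3),$$

where the coefficients of the $a_i$ are scalars. The vector in parentheses lies in $U$. It is $O(\kappa^2t)$ by Lemma 4(a) and $\Gamma(\xi^*)=0$. Hence $q^1_U=O(\kappa^2t^2)$ and $q^1_N=O(\kappa^3t^3)$, and Lemma 4(d) gives

$$(M^{-1}q^1)_U=O(\kappa^2t^2),\qquad (M^{-1}q^1)_N=O(\kappa^3t^2).$$

Next, $d-t\xi^*=t\xi_N+t(\xi_U-\xi^*)$. Lemma 4(a), (c) and $\|\Phi\|\le\kappa^2t^2$ give $q^2=O(\kappa^2t^2)$. For a unit vector $v\in N$ they also give

$$v^TM(d-t\xi^*)=t^2v^TW\xi_N+O(\kappa^3t^3).$$

Comparison with Lemma 4(b) shows that $q^2_N=O(t^2)$. Thus

$$(M^{-1}q^2)_U=O(\kappa^2t^2),\qquad (M^{-1}q^2)_N=O(t).$$

Altogether $\bar\eta_U=O(\kappa^2t^2)$ and $\bar\eta_N=O(\kappa^3t^2+\beta t)$. The claim follows from (3.6). □

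**Lemma 6.** *There is a constant $C\ge1$ such that, under (3.5), the value $\kappa_+$ attached to $(x_+,\tau)$ satisfies $\kappa_+\le C\sqrt\kappa$.*

*Proof.* Both correctors change an error vector $\eta$ into

$$\eta'=\eta-M^{-1}(M_*\eta+\delta)$$

for some remainder $\delta$. Since $M_*\eta=M_*\eta_U$, we can write

$$\eta'=\eta_N+M^{-1}\{(M-M_*)\eta_U-\delta\}.$$

By Lemma 4(c) and symmetry, the vector $(M-M_*)\eta_U$ is $O(\kappa^2t\|\eta_U\|)$, and its $N$-component is $O(\kappa t\|\eta_U\|)$. Lemma 4(d) therefore yields

$$\begin{aligned}\eta'_U&=O\big(\kappa^2t\|\eta_U\|+\|\delta_U\|+\kappa\|\delta_N\|\big),\\ \eta'_N&=O\big(\|\eta_N\|+\kappa\|\eta_U\|+\kappa\|\delta_U\|+\|\delta_N\|/t\big).\end{aligned} \tag{3.7}$$

*First corrector.* Lemma 5 gives $\bar x-x^*=O(\tau)$. Hence $I_k=I^*$ when $\varepsilon$ is small. As in (3.3),

$$\begin{aligned}\tau\nabla_xL(\bar w)&=\tau\nabla f(\bar x)+\nabla\theta_*(\bar x)-\tau\sum_iz_i\nabla h_i(\bar x)-\tau^2b(\bar x,\tau)\\&=H\bar\eta+\tau\sum_i(z_i^*-z_i)a_i+O(\tau^2),\end{aligned}$$

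where we used $\Gamma(\xi^*)=0$. By Lemmas 4(a) and 5,

$$h_i(\bar x)-\beta h_i(x)=a_i^T\bar\eta+O(\kappa^2t\tau)=O(\tau/\kappa).$$

Since $\nabla h_i(x)=a_i+O(\kappa t)$, the vector in braces in (2.3) equals $M_*\bar\eta+\delta$ with

$$\delta=\sum_iO(\kappa^2t\tau)\,a_i+O(t\tau).$$

So $\delta_U=O(\kappa^2t\tau)$ and $\delta_N=O(t\tau)$. By (3.7) and Lemma 5,

$$\hat\eta_U=O(\kappa^2t\tau),\qquad \hat\eta_N=O(\tau).$$

*Second corrector.* Lemmas 1 and 3 and (3.6) give

$$\Phi(\hat x,\tau)=\tau\Gamma(\xi^*+\hat\eta/\tau)+O(\tau^2)=M_*\hat\eta+O(\|\hat\eta_U\|^2/\tau+\tau^2)=M_*\hat\eta+O(\tau^2).$$

We apply (3.7) with $\delta=O(\tau^2)$ and use (3.6) again. This gives

$$\eta^+_U=O(\kappa^4t^2\tau+\kappa\tau^2)=O(\kappa\tau^2),\qquad \eta^+_N=O(\tau).$$

It follows that $\|x_+-x^*\|/\tau=O(1)$. By Lemmas 1 and 3,

$$\Phi(x_+,\tau)=O(\|\eta_U^+\|+\tau^2)=O(\kappa\tau^2).$$

These two bounds give $\kappa_+=O(\sqrt\kappa)$. □

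The last lemma shows that Step (0) delivers a point satisfying (3.5).

**Lemma 7.** *If $t_0$ is sufficiently small and the starting point satisfies $\|x-x^*\|\le t_0$, then Step (0) stops after $O(\log(1/t_0))$ steps. The value $\kappa_0$ attached to $(x_0,t_0)$ satisfies $\kappa_0^8t_0=O(t_0^{1/2})$.*

*Proof.* For small $t_0$, the number $\alpha$ is bounded below by a positive constant, and $\alpha\|H+\sum_ia_ia_i^T\|\le1$. Let $\mathcal B$ be the ball with center $\xi^*$ and radius $\|\xi^*\|+2$. There is $c_1>0$ such that, for $\xi\in\mathcal B$, the eigenvalues of $\alpha\Gamma'(\xi)$ on $U$ lie in $[c_1,1]$.

Write the iterates of Step (0) as $x^*+t_0\xi^j$, so that $\|\xi^0\|\le1$. As long as $\xi^j\in\mathcal B$, Lemma 3 gives

$$\xi^{j+1}=\xi^j-\alpha\Gamma(\xi^j)+O(t_0).$$

Writing $\Gamma(\xi^j)$ as the integral of $\Gamma'$ along the segment from $\xi^*$, we obtain

$$\|\xi^{j+1}-\xi^*\|\le\|\xi^j-\xi^*\|+O(t_0),\qquad \|\xi_U^{j+1}-\xi^*\|\le(1-c_1)\|\xi_U^j-\xi^*\|+O(t_0).$$

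Put $\bar\jmath=\lceil c_1^{-1}\log(1/t_0)\rceil$. For small $t_0$, the first inequality keeps $\xi^j$ in $\mathcal B$ for all $j\le\bar\jmath$. The second gives $\xi_U^{\bar\jmath}-\xi^*=O(t_0)$. By Lemma 3 the residual $\|r\|=\|\Phi\|/t_0$ is then $O(t_0)$, so the loop stops no later than step $\bar\jmath$.

At the final point $\xi=O(1)$ and $\Lambda\le1+t_0^{-1/8}$. Hence $\kappa_0^8=O(t_0^{-1/2})$. □

## §4. Local and quadratic convergence of the method

**Theorem 1.** *Suppose that (B1)–(B4) hold at $x^*$. There is $\bar t>0$ with the following property. Let $0<t_0\le\bar t$, and start Algorithm SIP at any $x$ with $\|x-x^*\|\le t_0$. Then Step (0) stops after $O(\log(1/t_0))$ steps, every $J_k$ is nonsingular, and the following hold.*

*(i) For all $k\ge0$, both $t_k$ and $\|x_k-x^*\|$ are at most $2^{-2^k}$.*

*(ii) For a constant $\nu$, which may depend on the starting data,*

$$t_k^2\le t_{k+1}\le\nu t_k^2,\qquad \|x_k-x^*\|\le\nu t_k .$$

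*In particular, $(x_k,t_k)$ converges q-quadratically to $(x^*,0)$.*

*(iii) If $\nabla f(x^*)\ne\sum_{i\in I^*}\nabla h_i(x^*)$, then $\{x_k\}$ by itself converges q-quadratically.*

*(iv) The scaled multipliers recover the violation, with maxima taken componentwise:*

$$t_ky_k=-g(x^*)+O(t_k),\qquad t_kz_k=\max\{-h(x^*),0\}+O(t_k).$$

*Proof.* Take $\varepsilon$ so small that Lemmas 4–6 apply and $C^8\varepsilon\le1/2$. Let $\kappa_k$ be attached to $(x_k,t_k)$, and put $\omega_k=\kappa_k^8t_k$. By Lemma 7 we can choose $\bar t$ so that $\omega_0\le\varepsilon$.

Suppose that $\omega_k\le\varepsilon$. Then $J_k$ is nonsingular by Lemma 4(d). Lemma 6 and (3.6) give

$$\omega_{k+1}\le C^8\kappa_k^4\cdot\kappa_k^8t_k^2\le C^8\omega_k^2\le\varepsilon .$$

By induction the algorithm is well defined and $C^8\omega_k\le2^{-2^k}$. Both $t_k$ and $\|x_k-x^*\|$ are at most $\omega_k$, which proves (i).

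The inequality $\kappa_{k+1}\le C\sqrt{\kappa_k}$ implies $\kappa_k\le\bar\kappa\equiv\max\{\kappa_0,C^2\}$ for all $k$. Since $1\le\Lambda_k\le\kappa_k^2$, the bounds in (ii) hold with $\nu=\bar\kappa^8$. The norm of $(x_k-x^*,t_k)$ lies between $t_k$ and $(1+\nu)t_k$, so the pair converges q-quadratically.

Since $\pi(0)=1$, the hypothesis of (iii) says that $\Gamma(0)\ne0$, that is, $\xi^*\ne0$. By Lemma 4(a), $\|x_k-x^*\|\ge t_k\|\xi^*\|/2$ for large $k$. Together with (ii), this gives $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.

Finally, (iv) follows from (ii), the definition of $w(x,t)$, and $|p(a,t)-\max\{-a,0\}|\le t$. □

## §5. Feasible problems and isolated infeasible points

We first relate Theorem 1 to the setting of [20]. If $x^*$ is feasible, then $H=A(x^*)^TA(x^*)$, and $N$ is the common null space of the gradients of the equality and active inequality constraints.

**Theorem 2.** *Let $x^*$ be feasible, let (A1) hold, and suppose that $x^*$ has a strictly complementary Lagrange multiplier. Let $w^*$ be the KKT point whose multipliers minimize*

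$$\tfrac12\|y\|^2+\sum_{i\in I^*}\big(\tfrac12z_i^2-\log z_i\big) \tag{5.1}$$

*among the strictly complementary multipliers at $x^*$. Suppose that $\nabla_x^2L(w^*)$ is nonsingular on $N$.*

*Then (B1)–(B4) hold. Under the starting conditions of Theorem 1, $\|w_k-w^*\|=O(t_k)$. If $l\ge1$ or $\nabla f(x^*)\ne0$, then $\{w_k\}$ converges q-quadratically. In the remaining case it converges at least r-quadratically.*

*Proof.* No constraint is violated, so (B1) and (B2) hold. The range of $H$ is that of $A(x^*)^T$, so (B3) holds.

Put $y^*=-A(x^*)\xi^*$, and put $z_i^*=0$ for $i\notin I^*$. The equation $\Gamma(\xi^*)=0$ says that $(y^*,z^*)$ is a Lagrange multiplier. Moreover $z_i^*-1/z_i^*=-a_i^T\xi^*$ for $i\in I^*$. These relations are the optimality conditions of the strictly convex problem (5.1), so $(y^*,z^*)$ is its solution. For $v,v'\in N$,

$$T[\xi^*,v,v']=-\sum_{j=1}^my_j^*\,v^T\nabla^2g_j(x^*)v' .$$

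Thus $W$ and $\nabla_x^2L(w^*)$ define the same form on $N$, and (B4) holds.

By Lemma 4(a) and the boundedness of $\kappa_k$,

$$y_k=-A(x^*)(x_k-x^*)/t_k+O(t_k)=y^*+O(t_k),$$

and $(z_k)_i=z_i^*+O(t_k)$ for $i\in I^*$. For $i\notin I^*$ we have $(z_k)_i=O(t_k)$. Also $s_k=h(x_k)+t_kz_k=s^*+O(t_k)$. Hence $\|w_k-w^*\|=O(t_k)$.

If $l\ge1$, then $t_k=(s_k)_1(z_k)_1=O(\|w_k-w^*\|)$. If $l=0$ and $\nabla f(x^*)\neq0$, the same bound follows as in the proof of Theorem 1(iii). In both cases Theorem 1(ii) gives the q-quadratic rate. □

Under (A1)–(A4) the multiplier is unique, so Theorem 2 applies. In that case $r_0'(w^*)$ is nonsingular [20, Lemma 1]. Consequently, for every $w\ne w^*$ close to $w^*$, the choice $t_0=\|r_0(w)\|^{1/2}$ meets the starting conditions of Theorem 1.

The algorithm of [20] does have to be changed once (A2) is dropped. Take $f(x)=x^2/2$ and $g(x)=x^2$, for which Theorem 2 applies with $w^*=(0,0)$. From $(x,0)$ with $x\neq0$, the Newton step of [20] gives the new multiplier $x^2/(4x^2+\sigma)$. Under the rule $\sigma=O(\|r_0\|^2)=O(x^2)$, this stays bounded away from zero as $x\to0$.

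We turn to the situation usually considered in infeasibility detection.

**Theorem 3.** *Let (A1) hold at a point $x^*$ with $\nabla\theta(x^*)=0$, and suppose that $H$ is positive definite. Then the conclusions of Theorem 1 hold. No third derivatives are needed, and there is no condition on the gradients of the constraints in $I^*$.*

*Proof.* We have $\nabla\theta_*(x^*)=\nabla\theta(x^*)=0$, so (B2) holds. Since $H$ is nonsingular, (B3) holds with $\zeta_i=1$. Also $N=\{0\}$, so (B4) is vacuous.

The full expansions (3.1) were used in Lemmas 3–7 only to estimate $N$-components. For the $U$-components it suffices that $\nabla^2\theta_*(x)=H+O(\|d\|)$ and $\nabla\theta_*(x)=Hd+O(\|d\|^2)$. Both follow from (A1). □

The following problem is covered by Theorem 1, but by neither of these special cases:

$$\text{minimize } x_2+x_3\quad\text{subject to}\quad 1+\tfrac12(x_2-x_1^2)^2=0,\quad x_3\ge0,\quad x_3+x_1^2\ge0 .$$

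It is infeasible, and the minimizers of $\theta$ form the surface $\{x_2=x_1^2,\ x_3\ge0\}$. The solution of (1.3) is $x^*=0$. There $\nabla g(x^*)=0$ and the two active gradients coincide. Even after the equality is relaxed to $g(x)=g(x^*)$, there is no Lagrange multiplier.

Nevertheless (B1)–(B4) hold. We have $H=\operatorname{diag}(0,1,0)$, and $N$ is the $x_1$-axis. Moreover

$$\xi^*=(0,-1,\tfrac32)^T,\qquad z^*=(\tfrac12,\tfrac12)^T,\qquad W_{11}=2-1=1 .$$

The term $2$ comes from a third derivative of $g$, and without it the curvature would have the wrong sign. By Theorem 1(iii), $\{x_k\}$ converges q-quadratically to $x^*$.

## §6. Concluding remarks

Under (B1)–(B4), the shifted barrier KKT conditions support a locally quadratically convergent method whether or not the constraints are regular or consistent. For feasible problems, a quadratic rate without (A2) was already available from other methods [10, 16, 21]. The new case is that of inconsistent constraints whose least violation points are not isolated.

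Some limitations remain. We need a strictly complementary multiplier, and (B4) is imposed at the particular multiplier of Lemma 1. The theorem is local, and it requires a small $t_0$ that bounds the initial distance to $x^*$. The analysis assumes exact arithmetic. We have not extended the quasi-Newton theorems of [20]. For infeasible problems $\nabla_x^2L(w_k)$ can grow like $1/t_k$, so the bounded deterioration argument used there does not apply directly.
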